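\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\D}{\mathbb{D}}

\title[Entropy of Parabolic Solution Manifolds]{Sharp Time-Regularity Conditions for Uniform Entropy Bounds of Parabolic Solution Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we ask how regular in time a diffusion coefficient must be for the entropy numbers in the analysis of the POD-Greedy method to decay quickly, uniformly in the time step. Let $\cM\subset H_0^1$ be the set of time slices of the implicit Euler solutions with zero initial value and a separable $L^2$ source. The coefficient ranges over all paths with a given concave modulus of continuity $\omega$ in a uniformly elliptic set $\cF\subset L^\infty$ whose Kolmogorov widths decay superalgebraically. We prove that the entropy numbers of the symmetric convex hull of $\cM$ decay superalgebraically for all such problems, uniformly in the time step, if and only if $\omega(h)=O(|\log h|^{-\beta})$ for every $\beta>0$. In particular, H\"older continuity of any order is enough. For $\omega(h)\eqsim|\log h|^{-\beta}$ with $\beta>1/2$, the worst-case rate is $n^{-\beta+o(1)}$. For finite-dimensional $\cF$ and $0<p<2$, the condition $\int_0^1\omega(h)^p\,dh/h<\infty$ is sufficient, and in general necessary, for $\cM$ to lie in ellipsoids whose semi-axes are uniformly bounded in $\ell^p$. The lower bounds come from a two-phase medium with measurable phases.
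\end{abstract}

\maketitle

\noindent\textbf{Keywords:} reduced basis method, POD-Greedy method, entropy number, Kolmogorov width, time-dependent coefficient, Dini condition

\medskip
\noindent\textbf{MSC codes:} 41A46, 35K10, 47B10, 65M12

\section{Introduction}

A reduced basis method approximates a family of PDE solutions in a small space built from snapshots. For evolution equations, this space is usually produced by the POD-Greedy method \cite{HO}. Its error was estimated by Haasdonk \cite{Haasdonk} through the Kolmogorov widths $d_n(\cM)$, and by Li and Wang \cite{LW}, following \cite{LS}, through the entropy numbers $\varepsilon_n(\co(\cM))$. Here $\cM$ is the set of all time slices of all solutions and $\co(\cM)$ is its symmetric convex hull. These estimates give rates only when the size of $\cM$ is known.

For the equation $\partial_tu-\nabla\cdot(a\nabla u)=f$, Li and Wang \cite[Section 3.2]{LW} assume that the set $\cF$ of coefficient slices $a(t)$ has widths $O(n^{-s})$ for every $s$, and deduce the same decay for $\varepsilon_n(\co(\cM))$. They apply a theorem of Cohen and DeVore \cite{CD} once per time step, so the constants depend on the step size $\tau$. The hypothesis says nothing about the order in which the slices occur. This suggests a question: \emph{how fast may the coefficient move through $\cF$ if the conclusion is to survive as $\tau\to0$?}

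The results known to us do not answer it. Applied once to the whole space-time coefficient, the theorem of \cite{CD} needs widths $O(n^{-s})$ with $s>1$. Scalar functions with modulus of continuity $\omega$ have widths of order $\omega(1/n)$, so this gives nothing even for one conductivity that is an arbitrary Lipschitz function of time. The finer bounds in \cite{BC} concern stationary problems. When a time-dependent input enters through the source, widths are related to Hankel singular values \cite{UG}, whose superalgebraic decay for analytic systems is proved in \cite{Opmeer}. In our problem the input multiplies the principal part, and the solution depends on it nonlinearly. Low-rank bounds for operator equations with several terms are obtained in \cite{JMPR,KU} by counting ranks along a fixed-point iteration. They depend on condition numbers and do not use regularity in time.

We shall show that very little regularity is needed, and determine how much. Consider all coefficients with slices in $\cF$ and modulus $\omega$ in time, with zero initial value and a separable $L^2$ source. No spatial regularity of the coefficients is assumed. The conclusion of \cite{LW} holds uniformly in $\tau$ for all such problems if and only if $\omega(h)$ decays faster than every power of $1/|\log h|$. For $\omega(h)\eqsim|\log h|^{-\beta}$ and $\beta>1/2$, the worst case is
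\[
\sup_\tau\varepsilon_n(\co(\cM))=n^{-\beta+o(1)},\qquad \sup_\tau d_n(\cM)=n^{-\beta+o(1)},
\]
although the widths of the space-time coefficient class decay only logarithmically. The upper bounds in these two statements are also uniform over conforming finite element spaces. For finite-dimensional $\cF$ and no spatial discretization we obtain an exact criterion. If $0<p<2$, then $\cM$ always lies in ellipsoids with semi-axes bounded in $\ell^p$, uniformly in $\tau$, precisely when
\[
\int_0^1\omega(h)^p\,\frac{dh}{h}<\infty .
\]
All lower bounds use the coefficient $\mu\mathbf 1_{\Omega_1}+\mathbf 1_{\Omega_2}$, $1\le\mu\le2$, from the experiment in \cite[Section 5.1]{LW}, with time-dependent $\mu$ and a suitable measurable set $\Omega_1$.

The upper bound starts from the classical device of freezing the coefficient at the current time \cite{Tanabe}, which is combined with Dini conditions in the study of maximal regularity \cite{HaakOuhabaz}. We use it to propagate an enclosing ellipsoid. The sharp exponent comes from a square function estimate across dyadic time lags, and the exact criterion uses the solution of the Kato square root problem \cite{AHLMT,AT}. The lower bound perturbs the coefficient on lacunary parabolic scales. Perturbations of this kind also appear in counterexamples to maximal regularity \cite{Niebel}.

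Section \ref{sec:setting} introduces the model problem and the geometric tools. Section \ref{sec:upper} proves the upper bounds and applies them to the POD-Greedy method. Their sharpness is the subject of Section \ref{sec:lower}.

\section{Parabolic Solution Manifolds}\label{sec:setting}

For a bounded set $K$ in a Banach space, $\co(K)$ is its closed symmetric convex hull. The width $d_n(K)$ is the infimum of $\sup_{v\in K}\operatorname{dist}(v,Y)$ over subspaces $Y$ of dimension at most $n$. The entropy number $\varepsilon_n(K)$ is the infimum of the radii with which $2^n$ balls cover $K$. We call $K$ \emph{rapid} if $d_n(K)=O(n^{-s})$ for every $s>0$.

\subsection{Model Problem}
Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $V=H_0^1(\Omega)$, with inner product $\langle u,v\rangle=\int_\Omega\nabla u\cdot\nabla v$ and norm $\|\cdot\|$. We write $(\cdot,\cdot)$ for the $L^2$ inner product and for the pairing of $V'$ with $V$. For $b\in L^\infty(\Omega)$, the operator $A_b=-\nabla\cdot b\nabla:V\to V'$ has norm at most $\|b\|_{L^\infty}$.

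We normalize the final time to $1$ and set $\tau=1/J$, $t_j=j\tau$. Let $W$ be a closed subspace of $V$, for instance $V$ itself or a finite element space. The implicit Euler solution $u^j\in W$ satisfies $u^0=g\in W$ and
\begin{equation}\label{scheme}
\Big(\frac{u^j-u^{j-1}}{\tau},v\Big)+(A_{a(t_j)}u^j,v)=(f^j,v),\qquad v\in W,\quad1\le j\le J.
\end{equation}
Unless stated otherwise, the source is separable:
\begin{equation}\label{source}
f^j=\varphi(t_j)f_0,\qquad |\varphi|\le1,\quad f_0\in L^2(\Omega).
\end{equation}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,1]$ with $\omega(0)=0$. It satisfies
\begin{equation}\label{concave}
\omega(t)\le\max\{1,t/h\}\,\omega(h),\qquad 0<t,h\le1.
\end{equation}
We use the notation
\[
\|\omega\|_p:=\Big(\int_0^1\omega(h)^p\,\frac{dh}{h}\Big)^{1/p},\qquad\omega_\beta(h):=\big(\beta+1+\log(1/h)\big)^{-\beta}.
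\]
Each $\omega_\beta$ with $\beta>0$ is a modulus, and $\|\omega_\beta\|_p<\infty$ exactly when $p\beta>1$.

Throughout, $\cF\subset L^\infty(\Omega;\mathbb R)$ is a compact rapid set whose elements are bounded below by a constant $\alpha>0$. We call $\cF$ \emph{affine} if its span is finite-dimensional. The coefficient class and the sliced solution manifold are
\begin{align*}
\cA(\cF,\omega)&:=\{a:[0,1]\to\cF:\ \|a(t)-a(t')\|_{L^\infty}\le\omega(|t-t'|)\text{ for all }t,t'\},\\
\cM_\tau&:=\{u^j:\ a\in\cA(\cF,\omega),\ 0\le j\le J\}.
\end{align*}
An upper bound for $\cM_\tau$ applies to every parametric family in $\cA(\cF,\omega)$, however it depends on its parameters. The constants hidden in $\lesssim$ and $\eqsim$ never depend on $\tau$ or $W$.

\subsection{Enclosing Ellipsoids}
From now on,
\[
0<p\le2,\qquad\frac1q=\frac1p+\frac12,
\]
so that $q\le1$. Vectors $v_k$ in a real Hilbert space with $\sum_k\|v_k\|^p<\infty$ generate the compact ellipsoid $\cE=\{\sum_kc_kv_k:\sum_kc_k^2\le1\}$. We define
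\[
[K]_p:=\inf\Big\{\Big(\sum_k\|v_k\|^p\Big)^{1/p}:\ \text{the ellipsoid generated by the $v_k$ contains }K\Big\}.
\]
The semi-axes of $\cE$ are the singular values of $S:c\mapsto\sum_kc_kv_k$. Since $p\le2$, the Schatten quasi-norm satisfies $\|S\|_{S_p}^p\le\sum_k\|v_k\|^p$, with equality for orthogonal $v_k$. Thus $[K]_p$ is the infimum of the $\ell^p$ norms of the semi-axes of ellipsoids containing $K$. For this fact, H\"older's inequality $\|SY\|_{S_q}\le\|S\|_{S_p}\|Y\|_{S_2}$, and Weyl's eigenvalue inequality, see \cite{GK,McCarthy}.

It is immediate that $[\co(K)]_p=[K]_p$, that $[\{v\}]_p=\|v\|$, and that $[LK]_p\le\|L\|[K]_p$ for a bounded operator $L$. Keeping the $n$ longest axes and then applying Carl's inequality \cite{Carl} gives
\begin{equation}\label{carl}
d_n(K)\le(n+1)^{-1/p}[K]_p,\qquad\varepsilon_n(\co(K))\le C_p\,n^{-1/p}[K]_p.
\end{equation}
Sums of sets below are Minkowski sums, so the points in different summands are chosen independently.

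\begin{lemma}\label{lem:sum}
For countably many sets $K_i$, it holds that
\begin{equation}\label{triangle}
\Big[\sum_iK_i\Big]_p^q\le\sum_i[K_i]_p^q.
\end{equation}
If operators $L_i$ between Hilbert spaces satisfy $\sum_i\|L_iv\|^2\le\|v\|^2$ for all $v$, then for $b_i\ge0$,
\begin{equation}\label{column}
\Big[\sum_ib_iL_iK\Big]_p\le\|(b_i)\|_{\ell^p}[K]_p.
\end{equation}
\end{lemma}
\begin{proof}
Let $(v_{ik})_k$ generate an ellipsoid containing $K_i$, and put $s_i=(\sum_k\|v_{ik}\|^p)^{1/p}$. We may assume $s_i>0$ and $\Sigma=\sum_is_i^q<\infty$. The numbers $c_i=(s_i^q/\Sigma)^{1/2}$ satisfy $\sum_ic_i^2=1$, so the vectors $v_{ik}/c_i$ generate an ellipsoid containing $\sum_iK_i$. Since $p-pq/2=q$, we have $\sum_i(s_i/c_i)^p=\Sigma^{p/q}$. This proves \eqref{triangle}.

Now let $(v_k)$ generate an ellipsoid containing $K$, and put $s_i=(\sum_k\|L_iv_k\|^p)^{1/p}$. Minkowski's inequality in $\ell^{2/p}$ gives
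\[
\Big(\sum_is_i^2\Big)^{p/2}\le\sum_k\Big(\sum_i\|L_iv_k\|^2\Big)^{p/2}\le\sum_k\|v_k\|^p.
\]
By \eqref{triangle}, the left side of \eqref{column} is at most $\|(b_is_i)\|_{\ell^q}\le\|(b_i)\|_{\ell^p}\|(s_i)\|_{\ell^2}$.
\end{proof}

\begin{lemma}\label{lem:boxsize}
The box $K=\prod_{i=1}^N[-b_i,b_i]\subset\mathbb R^N$ satisfies $[K]_p\ge\|(b_i)\|_{\ell^q}$. If $N=2n$ and all $b_i$ equal $b$, then $d_n(K)\ge b\sqrt n$ and $\varepsilon_n(K)\ge b\sqrt n/3$.
\end{lemma}
\begin{proof}
Suppose that $K$ lies in the image of the unit ball under $S$. For uniformly random signs $\xi_i$, write the vertex $(\xi_ib_i)_i$ as $Sy_\xi$ with $\|y_\xi\|\le1$. The operator $Y$ with columns $\mathbb E(\xi_iy_\xi)$ satisfies $SY=\operatorname{diag}(b_i)$, and $\|Y\|_{S_2}\le1$ by Bessel's inequality. Hence $\|(b_i)\|_{\ell^q}\le\|S\|_{S_p}$.

For the cube, the mean squared distance from a vertex to an $n$-dimensional subspace is $nb^2$. A covering by $2^n$ balls of radius $\varepsilon$ requires $(2b)^{2n}\le2^n\varepsilon^{2n}\pi^n/n!$, so $\varepsilon^2\ge2nb^2/(\pi e)$.
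\end{proof}

\subsection{Properties of Rapid Sets}
We use the following consequence of \cite[Theorem 1]{CD}.

\begin{theorem}[Cohen and DeVore]\label{thm:CD}
Let $X,Y$ be complex Banach spaces, let $O\subset X$ be open, and let $\Phi:O\to Y$ be bounded and holomorphic. If $K\subset O$ is compact and rapid, then $\Phi(K)$ is rapid.
\end{theorem}

\begin{lemma}\label{lem:expand}
Let $K$ be a rapid set in a real Banach space. There are unit vectors $y_k$ and numbers $\eta_k$, with $\eta_k=O(k^{-s})$ for every $s$, such that each $y\in K$ has an expansion
\[
y=\sum_kc_ky_k,\qquad|c_k|\le\min\{\eta_k,2\|y\|\}.
\]
\end{lemma}
\begin{proof}
Choose nested spaces $\{0\}=Y_0\subset Y_1\subset\cdots$ with $\dim Y_l\le2^l$ and $\sup_{y\in K}\operatorname{dist}(y,Y_l)=O(2^{-ls})$ for every $s$. Let $y^l$ be a best approximation of $y$ from $Y_l$. Then $y=\sum_{l\ge1}(y^l-y^{l-1})$ and $\|y^l-y^{l-1}\|\le2\operatorname{dist}(y,Y_{l-1})$. Expand each difference in an Auerbach basis of $Y_l$, whose vectors and coordinate functionals have norm one. List these bases consecutively. The vectors of level $l$ then have indices $k\le2^{l+1}$, and the claim follows.
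\end{proof}

In particular, \eqref{triangle} shows that $[K]_p<\infty$ for every rapid set in a Hilbert space.

\section{Uniform Entropy Estimates}\label{sec:upper}

We work under either of the following hypotheses, always with $p\le2$.
\begin{itemize}
\item[(A)] $\cF$ is affine, $W=V$, and $\|\omega\|_p<\infty$.
\item[(B)] $\cF$ is rapid, $W$ is arbitrary, and $\omega\lesssim\omega_\beta$ for some $\beta>1/p$.
\end{itemize}

\subsection{Frozen Coefficients}
For a time-independent coefficient $a$, let $(z-A_a)^{-1}:V'\to W$ be the Galerkin resolvent on $W$, with all spaces complexified. Let $\Gamma$ be the positively oriented boundary of the sector $|\arg z|<\pi/4$. The discrete propagator is
\begin{equation}\label{propagator}
E_a(t):=\frac1{2\pi i}\int_\Gamma(1+\tau z)^{-t/\tau}(z-A_a)^{-1}\,dz,
\end{equation}
so that $E_a(m\tau)=(I+\tau A_a)^{-m}$ for integers $m\ge1$. Define
\[
\D:=\{\tau,2\tau,4\tau,\ldots\}\cap(0,1],\qquad\D':=\D\setminus\{\tau\},\qquad\ell(h):=1+\log_2(1/h),
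\]
and, for $h\in\D$,
\[
\cK_h(K):=\co\{hE_a(t)x:\ a\in\cF,\ h\le t\le2h,\ x\in K\}.
\]
The next lemma is the key estimate. Its point is that the dyadic time lags add up in $\ell^p$, whereas \eqref{triangle} alone would give $\ell^q$.

\begin{lemma}\label{lem:key}
For $h\in\D$, $f_0\in L^2(\Omega)$ and $g\in W$,
\begin{equation}\label{databounds}
[\cK_h(\{f_0\})]_p\lesssim h^{1/2}\|f_0\|_{L^2},\qquad[\cK_h(\{g\})]_p\lesssim h^{7/8}\|g\|.
\end{equation}
Suppose that $\theta>0$, or that $\theta=0$ and $W=V$. Then for $K\subset V'$ and $b_h\ge0$,
\begin{equation}\label{key}
\Big[\sum_{h\in\D'}b_h\cK_h(K)\Big]_p\lesssim\Big(\sum_{h\in\D'}\big(\ell(h)^\theta b_h\big)^p\Big)^{1/p}[K]_p,
\end{equation}
where $[K]_p$ is taken in $V'$. The constants depend only on $\Omega$, $\cF$, $p$ and $\theta$.
\end{lemma}
\begin{proof}
\emph{Step 1: holomorphic extension.} Let $O_\delta\subset L^\infty(\Omega;\mathbb C)\times\mathbb C$ consist of the pairs $(a,r)$ with $\operatorname{dist}(a,\cF)<\delta$ and $\operatorname{dist}(r,[1,2])<\delta$. Fix $\delta=\min\{1/8,\alpha/4\}$. On $O_\delta$ we have $\operatorname{Re}a\ge3\alpha/4$ and $|\arg a|\le\pi/8$. Therefore
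\[
\Big|\int_\Omega a|\nabla v|^2-z\|v\|_{L^2}^2\Big|\gtrsim\|v\|^2+|z|\|v\|_{L^2}^2,\qquad z\in\Gamma.
\]
It follows that the resolvent, as a map into $V$, has norm $\lesssim1$ on $V'$ and $\lesssim|z|^{-1/2}$ on $L^2$. The identity $z(z-A_a)^{-1}g=g+(z-A_a)^{-1}A_ag$ shows that on $W$ its norm is $\lesssim\min\{1,|z|^{-1}\}\le|z|^{-7/8}$.

If $|\arg z|\le\pi/4$, then $\log(1+\tau z)=\int_0^\tau z(1+tz)^{-1}dt$ lies in the same sector. Since $\operatorname{Re}r-|\operatorname{Im}r|\ge3/4$, Bernoulli's inequality gives
\begin{equation}\label{symbol}
|(1+\tau z)^{-rh/\tau}|\le|1+\tau z|^{-3h/(4\tau)}\le
\begin{cases}(1+h|z|/3)^{-3/4},&h\in\D,\\(1+h|z|/3)^{-3/2},&h\in\D'.\end{cases}
\end{equation}
Inserting these bounds into \eqref{propagator}, we find that
\begin{equation}\label{threemaps}
h^{1/2}E_a(rh):L^2\to V,\qquad h^{1/8}E_a(rh):W\to V,\qquad hE_a(rh):V'\to V
\end{equation}
are holomorphic and uniformly bounded on $O_\delta$. In the third map, $h\in\D'$.

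\emph{Step 2: square function estimate.} We claim that
\begin{equation}\label{square}
\sum_{h\in\D'}\ell(h)^{-2\theta}\|hE_a(rh)x\|^2\lesssim\|x\|_{V'}^2,\qquad(a,r)\in O_{\delta'},
\end{equation}
for some $\delta'\in(0,\delta]$ depending only on $\delta$ and $\theta$.

First let $(a,r)\in O_\delta$, and suppose that $a$ is real or that $W=V$. Regard $A_a$ as an operator in the $L^2$ closure of $W$. Then $A_a^{1/2}$ has domain $W$ and $\|A_a^{1/2}v\|_{L^2}\eqsim\|v\|$, and the same holds for the adjoint. For real $a$ this follows from self-adjointness. For $W=V$ it is the Kato square root theorem on Lipschitz domains \cite{AT}, whose constants depend only on $\Omega$ and the ellipticity bounds; see also \cite{BEH}. By duality, $\|A_a^{-1/2}x\|_{L^2}\lesssim\|x\|_{V'}$.

For any choice of signs, let $\psi(z)=\sum_{h\in\D'}\pm hz(1+\tau z)^{-rh/\tau}$. By \eqref{symbol}, $|\psi|\lesssim1$ on the sector $|\arg z|\le\pi/4$. A sector containing the numerical range is a spectral set up to an absolute constant \cite{CrD}, so $\|\psi(A_a)\|_{L^2\to L^2}\lesssim1$. Consequently,
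\[
\Big\|\sum_{h\in\D'}\pm hE_a(rh)x\Big\|\lesssim\|\psi(A_a)A_a^{-1/2}x\|_{L^2}\lesssim\|x\|_{V'}.
\]
Squaring and averaging over the signs proves \eqref{square} with $\theta=0$ and $\delta'=\delta$ in these two cases.

Now let $\theta>0$ and let $W$ be arbitrary. Let $\Psi_N(a,r):V'\to\ell^2(V)$ have the entries $hE_a(rh)$ with $h\in\D'$ and $\ell(h)\le N$. There are at most $N$ entries. Thus $\|\Psi_N\|\lesssim\sqrt N$ on $O_\delta$, while $\|\Psi_N\|\lesssim1$ when $a$ is real. For $(a,r)\in O_{\delta'}$ with $\delta'<\delta/2$, apply the two-constants theorem on the upper half of the unit disc to
\[
\zeta\mapsto\Psi_N\Big(\operatorname{Re}a+\frac{\delta\zeta}{2\delta'}\operatorname{Im}a,\ r\Big).
\]
The harmonic measure of the semicircle at $\zeta=2i\delta'/\delta$ is at most $\theta$ if $\delta'$ is small. Then $\|\Psi_N\|\lesssim N^{\theta/2}$ on $O_{\delta'}$. Summing over the ranges $N/2\le\ell(h)<N$ with $N=2,4,8,\ldots$ gives \eqref{square}.

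\emph{Step 3: separation of variables.} Take the first two maps in \eqref{threemaps} and the column $(\ell(h)^{-\theta}hE_a(rh))_{h\in\D'}:V'\to\ell^2(V)$. Collect them, for all admissible $\tau$, $W$ and $h$, into a single map $\Phi$ on $O_{\delta'}$ with values in the $\ell^\infty$ sum of the corresponding operator spaces. This map is bounded and componentwise holomorphic, hence holomorphic by Cauchy's estimates. By Theorem \ref{thm:CD}, $\Phi(\cF\times[1,2])$ is rapid.

Apply Lemma \ref{lem:expand} over the real field and take real parts of the resulting operators. For $a\in\cF$ and $1\le r\le2$, we obtain
\[
hE_a(rh)=\ell(h)^\theta\sum_kc_k(a,r)L_{k,h},\qquad|c_k|\le\eta_k,\qquad\sum_{h\in\D'}\|L_{k,h}x\|^2\le\|x\|_{V'}^2.
\]
The sequence $(\eta_k)\in\ell^q$ does not depend on $\tau$ or $W$. If $[K]_p<\infty$, then $\sum_k\eta_kL_{k,h}\co(K)$ is compact, convex and symmetric. Hence
\[
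\sum_{h\in\D'}b_h\cK_h(K)\subset\sum_k\eta_k\sum_{h\in\D'}\ell(h)^\theta b_hL_{k,h}\co(K).
\]
Using \eqref{column} for the inner sum and \eqref{triangle} for the outer one proves \eqref{key}. The first two maps in \eqref{threemaps} have expansions with the same coefficients $c_k$ and with operators of norm at most one. Together with \eqref{triangle}, this gives \eqref{databounds}.
\end{proof}

\subsection{Entropy Numbers and Kolmogorov Widths}
Write $a_j=a(t_j)$. Freezing the coefficient at $t_j$ in the first $j$ steps of \eqref{scheme} gives
\begin{equation}\label{duhamel}
\begin{aligned}
u^j&=y^j+\tau\sum_{m=2}^jE_{a_j}(m\tau)A_{a_j-a_{j+1-m}}u^{j+1-m},\\
y^j&:=E_{a_j}(t_j)g+\tau\sum_{m=1}^jE_{a_j}(m\tau)f^{j+1-m}.
\end{aligned}
\end{equation}
The term $m=1$ is absent from the first sum because $a_j-a_j=0$.

\begin{lemma}\label{lem:volterra}
Assume \textup{(A)} or \textup{(B)}. Consider any family of problems \eqref{scheme} with $a\in\cA(\cF,\omega)$, $f^j\in V'$ and $g\in W$. Let $\rho(t)=\rho_0+\rho_1t^{-1/4}>0$ with $\rho_0,\rho_1\ge0$. Then
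\[
[\{u^j/\rho(t_j)\}]_p\le C\,[\{y^j/\rho(t_j)\}]_p,
\]
where both sets range over the family and over $1\le j\le J$. The constant depends only on $\Omega$, $\cF$, $\omega$ and $p$. Under \textup{(A)}, there is $c_0=c_0(\Omega,\cF,p)\in(0,1/2]$ such that $C$ is independent of $\omega$ when $\|\omega\|_p\le c_0$.
\end{lemma}
\begin{proof}
Under (A), set $\theta=0$ and $\bar\omega=\omega$. Under (B), choose $\theta\in(0,1)$ with $\beta':=\beta(1-\theta)-\theta>1/p$, and set $\bar\omega=\omega_{\beta'}$. In both cases $\ell^\theta\omega^{1-\theta}\lesssim\bar\omega$ and $\|\bar\omega\|_p<\infty$. There are unit vectors $b_k\in L^\infty$ and a sequence $(\zeta_k)\in\ell^q$ such that
\[
a-a'=\sum_kc_kb_k,\qquad|c_k|\le\zeta_k\|a-a'\|_{L^\infty}^{1-\theta},\qquad a,a'\in\cF.
\]
Under (A), take a basis of the span of $\cF$. Under (B), apply Lemma \ref{lem:expand} to $\cF-\cF$ and take $\zeta_k=2\eta_k^\theta$.

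For $\nu\ge0$, let $K_j$ be the set of all vectors $e^{-\nu t_l}u^l/\rho(t_l)$ with $1\le l\le j$, and let $K_0=\{0\}$. By \eqref{triangle}, the set $K_j'=\sum_k\zeta_kA_{b_k}\co(K_j)\subset V'$ satisfies $[K_j']_p\lesssim[K_j]_p$.

Fix $h\in\D'$ and consider the indices $m\le j$ with $h\le m\tau<2h$. There are at most $h/\tau$ of them, and each satisfies
\[
t_j-t_{j+1-m}\ge h/2,\qquad\|a_j-a_{j+1-m}\|_{L^\infty}\le2\omega(h).
\]
Moreover, the sum over these indices obeys
\[
\frac\tau h\sum_m\rho(t_{j+1-m})\le2\rho(t_j).
\]
Indeed, if $t_j\ge4h$, then $t_{j+1-m}\ge t_j/2$. Otherwise,
\[
\frac\tau h\sum_mt_{j+1-m}^{-1/4}\le\frac1h\int_0^ht^{-1/4}\,dt\le2t_j^{-1/4}.
\]
Let $Y=\{y^j/\rho(t_j)\}$. Multiplying \eqref{duhamel} by $e^{-\nu t_j}/\rho(t_j)$ and grouping the terms by $h$, we get
\[
K_j\subset\co(Y)+\sum_{h\in\D'}4e^{-\nu h/2}\omega(h)^{1-\theta}\,\cK_h(K_{j-1}').
\]
Comparison with the integrals over $[h/2,h]$, using \eqref{concave}, shows that
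\begin{equation}\label{dyadic}
\sum_{h\in\D'}e^{-\nu ph/2}\bar\omega(h)^p\lesssim\int_0^1e^{-\nu pt/2}\bar\omega(t)^p\,\frac{dt}{t}=:\Theta(\nu)^p.
\end{equation}
Therefore \eqref{triangle} and \eqref{key} give
\[
[K_j]_p^q\le[Y]_p^q+C'\Theta(\nu)^q[K_{j-1}]_p^q.
\]
By dominated convergence, we can fix $\nu$ with $C'\Theta(\nu)^q\le1/2$. Induction yields $[K_J]_p^q\le2[Y]_p^q$, which proves the lemma with $C=2^{1/q}e^\nu$. Under (A), $C'$ is independent of $\omega$ and $\Theta(0)=\|\omega\|_p$. Thus $\nu=0$ is admissible when $\|\omega\|_p$ is small.
\end{proof}

We can now prove the main upper bound. The weight $t^{-1/4}$ accounts for an initial layer and is absent when $g=0$.

\begin{theorem}\label{thm:upper}
Assume \textup{(A)} or \textup{(B)}, and let the source satisfy \eqref{source}. There is an ellipsoid $\cE\subset V$ whose semi-axes have $\ell^p$ norm at most $C(\Omega,\cF,\omega,p)$, such that
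\[
u^j\in\big(\|f_0\|_{L^2}+t_j^{-1/4}\|g\|\big)\,\cE\qquad\text{for all }a\in\cA(\cF,\omega),\ 1\le j\le J.
\]
In particular, if $g=0$, then $[\cM_\tau]_p\lesssim\|f_0\|_{L^2}$ and
\[
d_n(\cM_\tau)+\varepsilon_n(\co(\cM_\tau))\lesssim n^{-1/p}\|f_0\|_{L^2},\qquad n\ge1.
\]
\end{theorem}
\begin{proof}
Grouping the time lags dyadically gives
\begin{align*}
\tau\sum_{m=1}^jE_{a_j}(m\tau)f^{j+1-m}&\in\sum_{h\in\D}\cK_h(\{f_0\}),\\
t_j^{1/4}E_{a_j}(t_j)g&\in\sum_{h\in\D}2h^{-3/4}\cK_h(\{g\}).
\end{align*}
The sums $\sum_hh^{q/2}$ and $\sum_hh^{q/8}$ are uniformly bounded. By \eqref{triangle} and \eqref{databounds}, the two sets on the right therefore have $[\,\cdot\,]_p\lesssim\|f_0\|_{L^2}$ and $[\,\cdot\,]_p\lesssim\|g\|$, respectively. We may assume that $\rho(t)=\|f_0\|_{L^2}+t^{-1/4}\|g\|$ is positive. Then $[\{y^j/\rho(t_j)\}]_p\lesssim1$, and the assertions follow from Lemma \ref{lem:volterra} and \eqref{carl}.
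\end{proof}

The following variant will control the nonlinear terms in Section \ref{sec:lower}.

\begin{lemma}\label{lem:small}
Assume \textup{(A)} with $p=2$ and $\|\omega\|_2\le c_0$. Let $J\ge2$, $g=0$ and $f_1\in V'$. Let $Z$ be the set of all slices of all solutions with $a\in\cA(\cF,\omega)$ and $f^j=\psi_jf_1$, where $\psi_0=0$ and $|\psi_j-\psi_l|\le\omega(|t_j-t_l|)$. Then $[Z]_2\le C(\Omega,\cF,f_1)\|\omega\|_2$.
\end{lemma}
\begin{proof}
Put $\psi_l=0$ for $l<0$. Since $\tau\sum_{m=1}^JE_a(m\tau)=(I-E_a(1))A_a^{-1}$, we have
\[
y^j=\psi_j(I-E_{a_j}(1))A_{a_j}^{-1}f_1+\tau\sum_{m=2}^J(\psi_{j+1-m}-\psi_j)E_{a_j}(m\tau)f_1.
\]
The set $K=\{A_a^{-1}f_1:a\in\cF\}$ is rapid in $V$ by Theorem \ref{thm:CD}, so $[K]_2<\infty$ in both $V$ and $V'$. With $h_0=\max\D>1/2$,
\[
y^j\in\omega(1)\big(\co(K)+2\cK_{h_0}(K)\big)+\sum_{h\in\D'}2\omega(h)\cK_h(\{f_1\}).
\]
By \eqref{concave}, $\omega(1)\le\sqrt2\|\omega\|_2$. Hence \eqref{triangle}, \eqref{key} and \eqref{dyadic} give $[\{y^j\}]_2\lesssim\|\omega\|_2$. It remains to apply Lemma \ref{lem:volterra}.
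\end{proof}

\subsection{Application to the POD-Greedy Method}
Recall the weak POD-Greedy method of \cite[Algorithm 2.1]{LW}, applied to a compact set $\cM_T$ of trajectories. It starts from $V_0=\{0\}$, and its error at step $n$ is
\[
\sigma_n=\sup_{u\in\cM_T}\Big(\tau\sum_{j=0}^J\|u^j-P_{V_{n-1}}u^j\|^2\Big)^{1/2}.
\]
It selects a trajectory $u_n$ whose error is at least $\gamma_n\sigma_n$, and forms $V_n$ by adding one or more leading POD modes of its residual. The entropy estimate of \cite{LW} contains a factor $\sqrt{J+1}$. With an enclosing ellipsoid, the triangular matrix argument of \cite{Haasdonk,LW} gives a bound without it.

\begin{corollary}
In the setting of Theorem \ref{thm:upper}, let $\cM_T$ consist of solutions with coefficients in $\cA(\cF,\omega)$, and let $\gamma_n\ge\gamma>0$. Then
\[
\sigma_n\lesssim\gamma^{-1}\big(\|f_0\|_{L^2}+\|g\|\big)\,n^{\frac12-\frac1p}.
\]
In particular, for a H\"older modulus $\omega$, the errors decay faster than every power of $n$, uniformly in $\tau$ and $W$.
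\end{corollary}
\begin{proof}
Associate with a trajectory the operator $Uc=\sqrt\tau\sum_{j=0}^Jc_ju^j$. If $g\ne0$, add $g/\|g\|$ to the generators of $\cE$. Since $\tau\sum_{j\ge1}t_j^{-1/2}\le2$, we can factor every $U$ as $SY$ with $\|Y\|_{S_2}\le1$. Here $S$ is common to all trajectories, and $M:=\|S\|_{S_p}\lesssim\|f_0\|_{L^2}+\|g\|$.

Assume $\sigma_n>0$. For $i\le n$, let $s_i$ be the largest singular value of $R_i=(I-P_{V_{i-1}})U_i$, with unit singular vectors satisfying $R_ic^i=s_i\phi_i$. Since $\|R_i\|_{S_q}\le M$,
\[
\gamma^2\sigma_n^2\le\|R_i\|_{S_2}^2\le s_i^{2-q}M^q.
\]
The vectors $\phi_i$ are orthonormal, and $U_ic^i=SY_ic^i$ belongs to $V_i$. Hence the matrix $(\langle U_ic^i,\phi_k\rangle)_{k,i\le n}$ is triangular with diagonal $(s_i)$, and its $S_q$ quasi-norm is at most $M\sqrt n$. Weyl's inequality gives $\sum_is_i^q\le(M\sqrt n)^q$, so $\min_is_i\le Mn^{-1/p}$. We conclude that $\gamma\sigma_n\le Mn^{-(1-q/2)/p}\le Mn^{1/2-1/p}$. A H\"older modulus satisfies (B) for every $p$.
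\end{proof}

\section{Sharpness of the Estimates}\label{sec:lower}

\subsection{A Two-Phase Example}
In this section $\Omega=(0,1)^d$, with any $d\ge1$, and $W=V$. For a measurable set $G\subset(0,1)$, let
\[
\Omega_1=G\times(0,1)^{d-1},\qquad\cF_G=\{\mu\mathbf 1_{\Omega_1}+\mathbf 1_{\Omega\setminus\Omega_1}:1\le\mu\le2\},\qquad B=A_{\mathbf 1_{\Omega_1}}.
\]
For $i\ge0$, put $n_i=(16d)^i$. Let $e_i$ be the function $\sin(n_i\pi x_1)\prod_{k=2}^d\sin(\pi x_k)$, normalized in $V$. These are $V$-orthonormal eigenfunctions of $-\Delta$. Their eigenvalues $\lambda_i=\pi^2(n_i^2+d-1)$ satisfy
\begin{equation}\label{ratio}
256\le\lambda_{i+1}/\lambda_i\le256d^2.
\end{equation}
We take $g=0$ and $f^j=\lambda_0e_0$, and let $\cM_\tau$ be the manifold for $\cA(\cF_G,\omega)$. The coupling between $e_0$ and $e_i$ is
\begin{equation}\label{kappa}
\kappa_i:=(Be_0,e_i)=\frac2{\sqrt d}\int_G\cos(\pi x)\cos(n_i\pi x)\,dx+O(n_i^{-1}).
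\end{equation}
We first show that these numbers can be prescribed almost freely. The extreme point argument below is familiar from Lyapunov's convexity theorem; compare \cite{KR}.

\begin{lemma}\label{lem:interface}
For every real sequence $(c_i)_{i\ge1}\in\ell^2$, there are a measurable set $G$ and a constant $c_*>0$ such that $\kappa_i=c_*c_i+O(16^{-i})$.
\end{lemma}
\begin{proof}
For each $D\subset(0,1)$ of positive measure, there is an index $i_D$ such that
\begin{equation}\label{zygmund}
\Big\|\sum_{i\ge i_D}y_i\cos(n_i\pi\,\cdot)\Big\|_{L^1(D)}\eqsim\|(y_i)_{i\ge i_D}\|_{\ell^2},
\end{equation}
with constants depending on $D$. This follows by H\"older's inequality from the $L^2(D)$ and $L^4$ estimates for lacunary series \cite[Chapter V, (6.5) and (8.20)]{Zygmund}.

Take $D=(0,1/3)$. By \eqref{zygmund} and the Hahn--Banach theorem, there is a bounded function $\phi$ supported in $D$ with $\int\phi(x)\cos(n_i\pi x)\,dx=c_i$ for $i\ge i_D$. We may assume $i_D\ge1$. For small $c>0$, the function $b=1/2+c\phi/\cos(\pi\,\cdot)$ satisfies
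\begin{equation}\label{moments}
0\le b\le1,\qquad\int_0^1b(x)\cos(\pi x)\cos(n_i\pi x)\,dx=cc_i\quad(i\ge i_D).
\end{equation}
The solutions of \eqref{moments} thus form a nonempty, convex, weak-$*$ compact set. Let $b$ now be an extreme point of it.

If $b$ is not an indicator function, there are $\delta>0$ and a set $D'$ of positive measure on which $\delta\le b\le1-\delta$ and $|\cos(\pi x)|\ge\delta$. By \eqref{zygmund}, the closed span of the functions $\cos(n_i\pi\,\cdot)$ in $L^1(D')$ is contained in $L^2(D')$. It is therefore a proper subspace, and some nonzero bounded function $\phi'$ supported in $D'$ annihilates it. Then $b\pm c'\phi'/\cos(\pi\,\cdot)$ satisfy \eqref{moments} for small $c'>0$, contradicting extremality. Hence $b=\mathbf 1_G$, and \eqref{kappa} gives the claim.
\end{proof}

The next lemma shows that a pulse in the conductivity at time $1-O(1/\lambda_i)$ controls the $e_i$ component of the final slice.

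\begin{lemma}\label{lem:box}
Fix $G$, and let $c_0=c_0(\Omega,\cF_G,2)$. Let $\tilde\omega\le\omega$ be a modulus with $\|\tilde\omega\|_2\le c_0$, and let $I$ be a finite set of positive integers. For every sufficiently small $\tau$, there is $I'\subset I$ with
\begin{equation}\label{bad}
\sum_{i\in I\setminus I'}\kappa_i^2\le C_G\|\tilde\omega\|_2^2
\end{equation}
such that the orthogonal projection of $\co(\cM_\tau)$ onto $\operatorname{span}\{e_i:i\in I'\}$ contains the box
\[
\Big\{\sum_{i\in I'}x_ie_i:\ |x_i|\le\tfrac1{128}\,\tilde\omega(1/\lambda_i)\,|\kappa_i|\Big\}.
\]
The constant $C_G$ depends only on $G$ and $d$.
\end{lemma}
\begin{proof}
Let $\chi(y)=\max\{0,1-|y-2|\}$ and $b_i=\tilde\omega(1/\lambda_i)$. For $\xi\in\{0,1\}^I$, define
\[
w_\xi(t)=\sum_{i\in I}\xi_ib_i\,\chi(\lambda_i(1-t)).
\]
The summands have disjoint supports in $[1/2,1]$, so $w_\xi$ is their maximum. Each has modulus $\tilde\omega$ by \eqref{concave}, and hence so does $w_\xi$. Also $0\le w_\xi\le\tilde\omega(1)\le\sqrt2c_0\le1$. Thus $a_\xi=1+w_\xi\mathbf 1_{\Omega_1}$ belongs to $\cA(\cF_G,\tilde\omega)$. Let $u_\xi$ be the corresponding solution.

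The solution for $a\equiv1$ is $\alpha_je_0$, where $\alpha_j=1-(1+\tau\lambda_0)^{-j}$. We have $0\le\alpha_j-\alpha_{j-1}\le\lambda_0\tau$, and $1/2\le\alpha_j\le1$ when $t_j\ge1/2$. The difference $z_\xi^j=u_\xi^j-\alpha_je_0$ solves \eqref{scheme} with coefficient $a_\xi$ and source $-w_\xi(t_j)\alpha_jBe_0$. By \eqref{concave}, the scalar factor in this source has modulus $(1+\lambda_0)\tilde\omega$ on the grid. Lemma \ref{lem:small} therefore places all $z_\xi^j$ in one ellipsoid, with generators satisfying $\sum_k\|v_k\|^2\lesssim\|\tilde\omega\|_2^2$.

Put $\delta_i=\max_{\xi,j}|(Bz_\xi^j,e_i)|$. The Cauchy--Schwarz and Bessel inequalities give
\[
\sum_i\delta_i^2\le\sum_k\sum_i(Bv_k,e_i)^2\le\sum_k\|v_k\|^2\lesssim\|\tilde\omega\|_2^2.
\]
Hence $I'=\{i\in I:\delta_i<|\kappa_i|/4\}$ satisfies \eqref{bad}. For $i\in I'$ and $t_j\ge1/2$,
\begin{equation}\label{coupling}
\frac14\le\frac{(Bu_\xi^j,e_i)}{\kappa_i}\le\frac54.
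\end{equation}

The sequence $z_\xi$ also solves \eqref{scheme} with coefficient $1$ and source $-w_\xi(t_j)Bu_\xi^j$. Testing with $e_i$ and solving the scalar recursion, we obtain
\[
\langle z_\xi^J,e_i\rangle=-\sum_{m=1}^J\frac{\tau\lambda_i}{(1+\tau\lambda_i)^m}\,w_\xi(t_{J+1-m})\,(Bu_\xi^{J+1-m},e_i).
\]
Let $\Sigma_i(\xi)$ be the last sum with the factor $(Bu_\xi^{J+1-m},e_i)$ omitted. By \eqref{coupling}, for $i\in I'$ the number $-\langle z_\xi^J,e_i\rangle/\kappa_i$ lies between $\Sigma_i(\xi)/4$ and $5\Sigma_i(\xi)/4$. As $\tau\to0$,
\[
\Sigma_i(\xi)\to\sum_{k\in I}\xi_kb_kF(\lambda_i/\lambda_k),\qquad F(r):=\int_1^3re^{-ry}\chi(y)\,dy.
\]
Jensen's inequality gives $F(1)\ge e^{-2}>1/8$. For $r=\lambda_i/\lambda_k$, we have $F(r)\le re^{-r}$ and $b_k\le\max\{1,r\}b_i$. Thus $b_kF(r)$ is at most $rb_i$ when $r<1$, and at most $2b_i/r$ when $r>1$. By \eqref{ratio}, the terms with $k\ne i$ contribute at most $3b_i/255<b_i/80$.

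There are finitely many pairs $(i,\xi)$. For small $\tau$ and all $i\in I'$, it follows that
\[
-\frac{\langle z_\xi^J,e_i\rangle}{\kappa_i}\ge\frac{b_i}{32}\quad\text{if }\xi_i=1,\qquad-\frac{\langle z_\xi^J,e_i\rangle}{\kappa_i}\le\frac{b_i}{64}\quad\text{if }\xi_i=0.
\]
The point $(u_\xi^J-u_{1-\xi}^J)/2\in\co(\cM_\tau)$ therefore has $e_i$ coordinate of absolute value at least $b_i|\kappa_i|/128$ for all $i\in I'$. The signs of these coordinates can be prescribed by the choice of $\xi$. Hence the support function of the projection of $\co(\cM_\tau)$ dominates that of the box, which proves the inclusion.
\end{proof}

\subsection{Lower Bounds}
Orthogonal projections do not increase $d_n$, $\varepsilon_n$ or $[\,\cdot\,]_p$, so Lemmas \ref{lem:boxsize} and \ref{lem:box} give lower bounds for all three. For widths and entropy numbers, one set $G$ serves for every modulus.

\begin{theorem}\label{thm:lower}
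There are a measurable set $G$ and constants $c,C,n_*>0$ such that, for every modulus $\omega$ and every $n\ge n_*$,
\[
\liminf_{\tau\to0}\min\{d_n(\cM_\tau),\varepsilon_n(\co(\cM_\tau))\}\ge\frac c{\log n}\min\Big\{\omega(2^{-Cn}),\frac1{\sqrt n\log^2n}\Big\}.
\]
\end{theorem}
\begin{proof}
Choose $G$ by Lemma \ref{lem:interface} with $c_i=i^{-1/2}/\log(i+1)$. For large $n$, we have $|\kappa_i|\eqsim n^{-1/2}/\log n$ on $I=\{n+1,\ldots,4n\}$. Put
\[
\delta=\min\{\omega(1/\lambda_{4n}),\,n^{-1/2}\log^{-2}n\},\qquad\tilde\omega(h)=\delta\min\{1,\lambda_{4n}h\}.
\]
Then $\tilde\omega\le\omega$ by \eqref{concave}, and $\|\tilde\omega\|_2^2\lesssim n\delta^2\le\log^{-4}n$. Lemma \ref{lem:box} applies for large $n$, and \eqref{bad} gives $|I\setminus I'|\lesssim n/\log^2n$. Thus $|I'|\ge2n$ for $n\ge n_*$, where $n_*$ does not depend on $\omega$.

A projection of $\co(\cM_\tau)$ therefore contains a cube of dimension $2n$ and half-side $\gtrsim\delta n^{-1/2}/\log n$. Since $\lambda_{4n}\le2^{Cn}$ and $d_n(\cM_\tau)=d_n(\co(\cM_\tau))$, Lemma \ref{lem:boxsize} gives the result.
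\end{proof}

\begin{theorem}\label{thm:dini}
Let $0<p<2$ and $\|\omega\|_p=\infty$. There is a measurable set $G$ such that $[\cM_\tau]_p\to\infty$ as $\tau\to0$.
\end{theorem}
\begin{proof}
The modulus $\bar\omega=\min\{\omega,\omega_{1/p}\}$ satisfies $\|\bar\omega\|_2<\infty$ because $p<2$. It also satisfies $\|\bar\omega\|_p=\infty$. Otherwise,
\[
\tfrac12\log(1/h)\,\bar\omega(h)^p\le\int_h^{\sqrt h}\bar\omega(t)^p\,\frac{dt}t\to0\qquad(h\to0),
\]
so $\bar\omega=\omega$ near $0$, contrary to the hypothesis.

By truncating $\bar\omega$ at small heights, we obtain moduli $\tilde\omega_m\le\omega$ with $\|\tilde\omega_m\|_2\le4^{-m}$ and $\|\tilde\omega_m\|_p=\infty$. By \eqref{ratio}, $\sum_i\tilde\omega_m(1/\lambda_i)^p=\infty$. We can therefore choose disjoint finite sets $I_m\subset\{m,m+1,\ldots\}$ such that
\[
\Sigma_m:=\sum_{i\in I_m}b_i^p\ge4^{mp},\qquad b_i:=\tilde\omega_m(1/\lambda_i)\quad(i\in I_m).
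\]
Set $c_i=2^{-m}(b_i^p/\Sigma_m)^{1/2}$ for $i\in I_m$, and $c_i=0$ for all other $i$. Then $\sum_{i\in I_m}c_i^2=4^{-m}$, so $(c_i)\in\ell^2$. Let $G$ and $c_*$ be given by Lemma \ref{lem:interface}.

For large $m$ and sufficiently small $\tau$, apply Lemma \ref{lem:box} to $\tilde\omega_m$ and $I_m$. Let $I_m''=\{i\in I_m':|\kappa_i|\ge c_*c_i/2\}$. If $i\in I_m\setminus I_m''$, then either $c_i\lesssim16^{-i}$, or $i\notin I_m'$ and $c_i\lesssim|\kappa_i|$. By \eqref{bad},
\[
\sum_{i\in I_m\setminus I_m''}c_i^2\lesssim16^{-m}.
\]
For large $m$ this implies $\sum_{i\in I_m''}b_i^p\ge\Sigma_m/2$. Using Lemma \ref{lem:boxsize} and the identity $(1+p/2)q=p$, we conclude that
\[
[\cM_\tau]_p\gtrsim\Big(\sum_{i\in I_m''}(b_ic_i)^q\Big)^{1/q}=2^{-m}\Sigma_m^{-1/2}\Big(\sum_{i\in I_m''}b_i^p\Big)^{1/q}\gtrsim2^{-m}\Sigma_m^{1/p}\ge2^m.
\]
The constants do not depend on $m$, which proves the theorem.
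\end{proof}

Combining the upper and lower bounds answers the question of the introduction.

\begin{corollary}\label{cor:main}
Consider the problems \eqref{scheme}--\eqref{source} with $g=0$ and $W=V$, and fix a modulus $\omega$.
\begin{enumerate}
\item Let $0<p<2$. Then $\sup_\tau[\cM_\tau]_p<\infty$ for all such problems with affine $\cF$ if and only if $\|\omega\|_p<\infty$.
\item The bound $\sup_\tau\varepsilon_n(\co(\cM_\tau))=O(n^{-s})$ holds for every $s>0$ and all such problems with rapid $\cF$ if and only if $\omega(h)=O(|\log h|^{-\beta})$ as $h\to0$, for every $\beta>0$.
\item If $\omega\eqsim\omega_\beta$ with $\beta>1/2$, then $\sup_\tau\varepsilon_n(\co(\cM_\tau))\le n^{-\beta+o(1)}$ for every rapid $\cF$. For the example of Theorem \ref{thm:lower}, this quantity is $\gtrsim n^{-\beta}/\log n$ for large $n$.
\end{enumerate}
Statements \textup{(2)} and \textup{(3)} also hold for $d_n(\cM_\tau)$.
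\end{corollary}
\begin{proof}
Statement (1) follows from Theorem \ref{thm:upper} under (A) and Theorem \ref{thm:dini}. The upper bounds in (2) and (3) follow from Theorem \ref{thm:upper} under (B), with any $p\in(1/\beta,2]$. The lower bound in (3) follows from Theorem \ref{thm:lower}. Finally, suppose that the example of Theorem \ref{thm:lower} satisfies the bound in (2). Then $\omega(2^{-Cn})=O(n^{-s}\log n)$ for every $s>1$, and the condition on $\omega$ follows by monotonicity.
\end{proof}

The lower bounds concern the whole class $\cA(\cF_G,\omega)$. They use an irregular interface, and the proof of Theorem \ref{thm:lower} needs time steps exponentially small in $n$. They do not exclude faster decay for a smooth interface. We have not determined the sharp rate for $\beta\le1/2$, nor whether the Dini condition is necessary when $p=2$.

\end{document}
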